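\documentclass[twocolumn,prl]{revtex4}
\usepackage{amsmath,amssymb}
\def\RR{{\mathbb R}}
\def\CC{{\mathcal C}}
\def\EE{{\mathcal E}}
\def\GG{{\mathcal G}}
\def\NN{{\mathcal N}}
\def\UU{{\mathcal U}}
\def\WW{{\mathcal W}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Quantum Channel Compiling through Rounding a Triangular Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the channel compiling theorem of Gong, Jiang, and Deng. The theorem says that, even with all unitary gates available, no finite set of qubit channels reaches every accuracy, while each fixed accuracy $\epsilon$ is reached by an explicit finite set with sequences of length $O(\frac1\epsilon\log\frac1\epsilon)$. Our compiler performs one QR decomposition and rounds nine numbers. Its output is always a physical channel, and it factors exactly into twelve kinds of elementary maps and one unitary gate. These twelve maps, like the fourteen of the original construction, are not all completely positive. We show that this cannot be avoided: if every elementary map is completely positive, then at least $1/(450\epsilon^2)$ of them are needed for $\epsilon<1/10$.
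\end{abstract}
\maketitle

A few fixed gates are enough to approximate every unitary operation on a qubit, and the Solovay-Kitaev algorithm finds short approximating sequences \cite{DN}. For open systems the same question concerns quantum channels. With an ancillary qubit and classical randomness, compiling a qubit channel reduces to compiling unitary gates \cite{Wang}. With composition alone, the picture changes. Wolf and Cirac showed that the magnitude of the determinant cannot grow under composition, and found channels that have no nontrivial factorization \cite{WC} (see also Ref.~\cite{DZ}). Braun \textit{et al.} constructed continuous families that generate all unital and all extremal qubit channels exactly \cite{Braun}. The approximate problem for finite sets was taken up by Gong, Jiang, and Deng \cite{GJD}, whose main theorem pairs a no-go result with a compiler for each fixed accuracy.

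Their proof, the only one we know, has two components. The no-go result rests on a lemma that compares volumes of ellipsoids. The compiler has four steps: it interleaves contractions and shifts according to three digit expansions in base $1-\delta$, and then treats complex eigenvalues, negative eigenvalues, and a change of basis in turn. In this paper, we replace the lemma by continuity and the four steps by a single rounding. The point is that a unitary gate makes any qubit channel \textit{triangular}, and the entries of a triangular matrix can be written one at a time. No eigenvectors or digit expansions are needed, and no error accumulates along the sequence. The argument also repairs the original one, which assumes an orthonormal eigenbasis, counts reflections as unitary gates, and uses elementary maps that are not completely positive (Supplementary Materials, Sec.~B).

\textit{Notations}.---Write a qubit state as $\rho=\frac12(I+a\cdot\sigma)$ with $a\in\RR^3$ and $|a|\le1$. By a \textit{map} we mean a linear map on $2\times2$ matrices that preserves trace and Hermiticity. It acts as $a\mapsto Ta+t$, so maps correspond to real $3\times4$ matrices $M=(T\,|\,t)$:
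\begin{equation}
a_i\mapsto\sum_{j=1}^4M_{ij}a_j,\qquad a_4:=1 .
\end{equation}
A \textit{channel} is a completely positive map. It sends the unit ball into itself, so $\|T\|\le1$ and $|t|\le1$. In particular, $|\det T|\le1$ and $|M_{ij}|\le1$. Mixtures of channels are channels, and the unitary gates are the maps with $T\in SO(3)$ and $t=0$ \cite{NC}. Errors are measured by
\begin{equation}
\|\EE-\EE'\|_{1\to1}=\max_{\rho}\|\EE(\rho)-\EE'(\rho)\|_1 ,
\end{equation}
where $\rho$ ranges over states. This distance is unitarily invariant and is at most $2$ between channels. It equals $\max_{|a|\le1}|(T-T')a+t-t'|$, and comparing $a$ with $-a$ shows that it is at least $\|T-T'\|$.

A map is a channel if and only if its Choi matrix $J$ is positive semidefinite \cite{Choi}. Here
\begin{equation}\label{eq:choi}
2J=I\otimes I+\sum_i t_i\,I\otimes\sigma_i+\sum_{i,j}T_{ij}\,\sigma_j^{\top}\otimes\sigma_i .
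\end{equation}
Each product of Pauli matrices has norm one, so
\begin{equation}\label{eq:small}
\sum_{i,j}|M_{ij}|\le1\quad\Longrightarrow\quad M\text{ defines a channel.}
\end{equation}

\textit{The compiling theorem and its proof}.---A \textit{sequence} is a composition of maps, and its length is the number of factors.

\textbf{Theorem 1.} For a single qubit, the following hold.

(1) Let $\CC$ be a finite set of channels, or more generally of maps with $|\det T|\le1$. Then some channel is not a limit of sequences of members of $\CC$ and unitary gates.

(2) For $0<\epsilon\le\frac12$ there is an explicit finite set $\CC_\epsilon$ of channels such that every channel is within $\epsilon$ of a member of $\CC_\epsilon$ followed by a unitary gate. Moreover, there are twelve explicit maps with $|\det T|\le1$, depending only on $\epsilon$, such that each member of $\CC_\epsilon$ is a sequence of these maps of length $O(\frac1\epsilon\log\frac1\epsilon)$.

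\textit{Proof.} (1) Since $\CC$ is finite, there is a $q\in[0,1)$ such that $|\det T|\in[0,q]\cup\{1\}$ for all members of $\CC$ and all unitary gates. This set of numbers is closed under products and limits. Hence it contains $|\det T|$ for every limit of sequences. This excludes the depolarizing channel $a\mapsto\lambda a$ with $q<\lambda^3<1$.

(2) Put $\delta=\epsilon/18$ and $K=\lceil\frac1\delta\ln\frac1\delta\rceil$. Call a map a \textit{grid map} if $M_{ij}=0$ for $j<i$ and
\begin{equation}\label{eq:grid}
M_{ii}=\pm(1-\delta)^{k_i},\qquad M_{ij}=m_{ij}\delta\quad(j>i),
\end{equation}
with integers $0\le k_i\le K$ and $|m_{ij}|\le1/\delta$. Let $\CC_\epsilon$ be the finite set of grid maps with $J\ge0$. Successive powers of $1-\delta$ differ by at most $\delta$, and $(1-\delta)^K\le\delta$. Thus every number in $[-1,1]$ is within $\delta$ of an allowed value of each of the two kinds in Eq.~\eqref{eq:grid}.

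\textit{Rounding.} Given a channel $\EE$, take a QR decomposition $T=QT_0$, with $Q$ orthogonal and $T_0$ upper triangular. After negating both factors if necessary, $Q\in SO(3)$ defines a unitary gate $\UU$. The channel $\GG=\UU^{-1}\circ\EE$ has an upper triangular matrix. Multiply this matrix by $1-9\delta$, and round its nine entries with $j\ge i$ to allowed values within $\delta$. The resulting grid map is
\begin{equation}\label{eq:mix}
\WW=(1-9\delta)\,\GG+9\delta\,\NN ,
\end{equation}
where the matrix of $\NN$ holds the nine rounding errors divided by $9\delta$. By Eq.~\eqref{eq:small}, $\NN$ is a channel. Therefore $\WW\in\CC_\epsilon$, and
\begin{equation}
\|\UU\circ\WW-\EE\|_{1\to1}=9\delta\,\|\NN-\GG\|_{1\to1}\le18\delta=\epsilon .
\end{equation}

\textit{Factoring.} For $1\le i\le3$ and $i<j\le4$, define twelve maps, each of which changes only the coordinate $a_i$:
\begin{equation}\label{eq:letters}
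\begin{gathered}
S_i:\ a_i\mapsto(1-\delta)a_i,\qquad F_i:\ a_i\mapsto-a_i,\\
A_{ij}:\ a_i\mapsto a_i+\delta a_j .
\end{gathered}
\end{equation}
All have $|\det T|\le1$, and $A_{ij}^{-m}=F_iA_{ij}^mF_i$. To produce row $i$ of a grid map, apply $S_i^{k_i}$, then $F_i$ if $M_{ii}<0$, and then $A_{ij}^{m_{ij}}$ for each $j>i$. Do this for $i=1,2,3$ in order. Row $i$ reads only the coordinates $a_j$ with $j\ge i$, which earlier rows have left unchanged. The sequence therefore equals the grid map, and its length is at most $3(K+1)+6(\frac1\delta+2)=O(\frac1\epsilon\log\frac1\epsilon)$. \hfill$\square$

Part (1) and the first sentence of part (2) give Theorem 1 of Ref.~\cite{GJD} as stated there, with physical channels and with length one. The second sentence of part (2) gives the further feature announced in that work, an elementary set whose size is independent of $\epsilon$, with the same length bound. It does so in the sense in which the original construction operates, where individual factors need not be completely positive. Both parts extend to several qubits, with $O(d^2)$ elementary maps in dimension $d$ (Supplementary Materials, Sec.~A).

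Several ingredients are borrowed. The gap in the determinant and the powers of $1-\delta$ come from Ref.~\cite{GJD}, and the monotonicity of the determinant goes back to Ref.~\cite{WC}. Adding white noise to secure complete positivity is the idea behind structural physical approximations \cite{HE}. The QR decomposition and in-place multiplication by a triangular matrix are textbook linear algebra \cite{GVL}. The simplification comes from using the triangular form, and from Eq.~\eqref{eq:mix}, which yields complete positivity and the error bound together.

\textit{A lower bound for physical elementary sets}.---One might hope for an elementary set that has constant size and also consists of channels. The next theorem rules this out. It is not used in the proof of Theorem 1.

\textbf{Theorem 2.} Let $0<\epsilon<\frac1{10}$, and let $\CC$ be a finite set of qubit channels. If every qubit channel is within $\epsilon$ of a sequence, of any length, of members of $\CC$ and unitary gates, then
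\begin{equation}
|\CC|\ge\frac1{450\,\epsilon^2}.
\end{equation}

\textit{Proof.} The trace of a channel with Kraus operators $L_k$, viewed as a linear operator, is
\begin{equation}\label{eq:trace}
1+\Tr T=\sum_k|\Tr L_k|^2\ge0 .
\end{equation}
If $\det T<0$, the polar decomposition gives an $R\in SO(3)$ with $RT=-(T^\top T)^{1/2}$. Applying Eq.~\eqref{eq:trace} to the channel followed by $R$, we find that the singular values $s_1\ge s_2\ge s_3$ of $T$ satisfy
\begin{equation}\label{eq:face}
s_1+s_2+s_3\le1 .
\end{equation}

Let $(x_2,x_3)\in[\frac15,\frac25]\times[\frac1{10},\frac15]$ and $x_1=1-x_2-x_3$, so that $x_1\ge x_2\ge x_3>\epsilon$. The channel $\rho\mapsto\sum_{i=1}^3\frac{1-x_i}2\sigma_i\rho\sigma_i$ has $T=-\diag(x_1,x_2,x_3)$. Take a sequence within $\epsilon$ of it, with matrix $T'$. A perturbation of norm at most $\epsilon$ moves each singular value by at most $\epsilon$ \cite{GVL}. Hence the $i$th singular value of $T'$ is at least $x_i-\epsilon$. Also, every matrix on the segment from $T$ to $T'$ is invertible, so $\det T'<0$.

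Some factor of the sequence must then have negative determinant. It is not unitary, so it belongs to $\CC$. Multiplying by matrices of norm at most one cannot increase any singular value, so this factor has $s_i\ge x_i-\epsilon$ for all $i$. Together with Eq.~\eqref{eq:face} and $\sum_ix_i=1$, this gives
\begin{equation}
x_i-\epsilon\le s_i\le x_i+2\epsilon .
\end{equation}
Each member of $\CC$ can thus play this role only for $(x_2,x_3)$ in a square of side $3\epsilon$. These squares cover a rectangle of area $\frac1{50}$, so $9\epsilon^2|\CC|\ge\frac1{50}$. \hfill$\square$

Equation~\eqref{eq:face} is one of the tetrahedron inequalities for qubit channels \cite{FA,RSW}. The targets above are among the indivisible channels of Wolf and Cirac, who also used a negative determinant to single out a factor \cite{WC}. Braun \textit{et al.} observed that an exactly universal set must contain these channels, up to unitary gates \cite{Braun}. Theorem 2 is a quantitative version of that observation.

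\textit{Discussion and conclusion}.---The size of a universal set at fixed accuracy depends on what is admitted as an elementary operation. Twelve maps suffice if only the compiled operation has to be physical. If each factor has to be physical, then $\Omega(\epsilon^{-2})$ channels are necessary, so the constant-size claim in the abstract of Ref.~\cite{GJD} is false under that reading. The set $\CC_\epsilon$ shows that $O(\epsilon^{-9}\log^3\frac1\epsilon)$ channels are sufficient. We have not tried to optimize these exponents.

In summary, the no-go half of the channel compiling theorem follows from continuity and multiplicativity of the determinant. The constructive half follows from rounding a triangular matrix, whose rounded entries are the instructions for the sequence.

\begin{thebibliography}{99}
\bibitem{DN} C. M. Dawson and M. A. Nielsen, ``The Solovay-Kitaev algorithm,'' Quantum Inf. Comput. \textbf{6}, 81 (2006).
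\bibitem{Wang} D.-S. Wang, D. W. Berry, M. C. de Oliveira, and B. C. Sanders, ``Solovay-Kitaev decomposition strategy for single-qubit channels,'' Phys. Rev. Lett. \textbf{111}, 130504 (2013).
\bibitem{WC} M. M. Wolf and J. I. Cirac, ``Dividing quantum channels,'' Commun. Math. Phys. \textbf{279}, 147 (2008). See Corollaries 3 and 10 and Theorem 23.
\bibitem{DZ} D. Davalos and M. Ziman, ``Quantum dynamics is not strictly bidivisible,'' arXiv:2203.13451 (2022).
\bibitem{Braun} D. Braun, O. Giraud, I. Nechita, C. Pellegrini, and M. \v{Z}nidari\v{c}, ``A universal set of qubit quantum channels,'' J. Phys. A \textbf{47}, 135302 (2014).
\bibitem{GJD} W. Gong, S. Jiang, and D.-L. Deng, ``Weighted quantum channel compiling through proximal policy optimization,'' arXiv:2111.02426 (2021). Our comments and equation references concern this arXiv text.
\bibitem{NC} M. A. Nielsen and I. L. Chuang, \textit{Quantum Computation and Quantum Information} (Cambridge University Press, 2010).
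\bibitem{Choi} M.-D. Choi, ``Completely positive linear maps on complex matrices,'' Linear Algebra Appl. \textbf{10}, 285 (1975).
\bibitem{HE} P. Horodecki and A. Ekert, ``Method for direct detection of quantum entanglement,'' Phys. Rev. Lett. \textbf{89}, 127902 (2002).
\bibitem{GVL} G. H. Golub and C. F. Van Loan, \textit{Matrix Computations}, 4th ed. (Johns Hopkins University Press, 2013).
\bibitem{FA} A. Fujiwara and P. Algoet, ``One-to-one parametrization of quantum channels,'' Phys. Rev. A \textbf{59}, 3290 (1999).
\bibitem{RSW} M. B. Ruskai, S. Szarek, and E. Werner, ``An analysis of completely-positive trace-preserving maps on $M_2$,'' Linear Algebra Appl. \textbf{347}, 159 (2002).
\end{thebibliography}

\clearpage
\begin{center}
{\large\bf Supplementary Materials for: Quantum Channel Compiling through Rounding a Triangular Matrix}
\end{center}

The proofs in the main text are complete. Here we treat several qubits, and compare our elementary maps with those of Ref.~\cite{GJD}.

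\section*{A. Extension to several qubits}

Let $d$ be a power of two, let $n=d^2-1$, and let $P_1,\dots,P_n$ be the nonidentity Pauli strings. Write $\rho=\frac1d(I+\sum_ia_iP_i)$ and set $a_{n+1}=1$. A map is now a real $n\times(n+1)$ matrix $M=(T\,|\,t)$ with $M_{ij}=\frac1d\Tr[P_i\EE(P_j)]$, where $P_{n+1}=I$. Channels do not increase the trace norm of Hermitian matrices, so they have $|M_{ij}|\le1$. Equation~\eqref{eq:choi} holds with $dJ$ on the left and Pauli strings on the right, so Eq.~\eqref{eq:small} remains valid.

Powers of a channel are channels, so the powers of its matrix $T$ are bounded and $|\det T|\le1$. Unitary gates have $|\det T|=1$. The proof of part (1) now applies with $\lambda^n$ in place of $\lambda^3$.

For part (2), a rotation of $\RR^n$ need not be a unitary gate, so we compile the rotation as well. Put $\delta=\epsilon/(2d^8)$ and define $K$ and grid maps as before. We use the following $d^2+4$ maps: $S_1$, $F_1$, $A_{12}$, $A_{1,n+1}$, the rotation by $\delta$ in the $(a_1,a_2)$ plane, the dilation by the factor $d$, and the $n-1$ swaps $a_1\leftrightarrow a_j$. Conjugation by a bounded number of swaps produces every $S_i$, $F_i$, and $A_{ij}$, and the rotation by $\delta$ in every coordinate plane.

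The columns of the matrix $M$ of a channel have length at most $\sqrt n<d$. The QR decomposition by Givens rotations \cite{GVL} therefore gives $M=d\,QM_0$. Here $Q$ is a product of $n(n-1)/2$ rotations in coordinate planes, with angles in $[0,2\pi)$, and $M_0$ is upper triangular with columns of length at most one. Round $(1-\frac\epsilon2)M_0$ to a grid map $M_0'$. Round the angles down to multiples of $\delta$ to obtain $Q'$, so that $\|Q'-Q\|\le n^2\delta/2$. Set $M'=d\,Q'M_0'$.

Each of the $d^2$ columns of $M'-(1-\frac\epsilon2)M$ has length at most $d(\sqrt n+n^2/2)\delta\le d^5\delta$. The absolute values of all entries therefore sum to at most $d^2\sqrt n\,d^5\delta\le\epsilon/2$. By Eq.~\eqref{eq:small},
\begin{equation}\tag{A1}
M'=\Big(1-\frac\epsilon2\Big)M+\frac\epsilon2N
\end{equation}
with $N$ the matrix of a channel. Thus $M'$ defines a channel within $\epsilon$ of the target. Only finitely many $M'$ can occur, and each is a sequence of length $O(nK+n^2/\delta)=O(d^{12}\frac1\epsilon\log\frac1\epsilon)$.

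The number of maps and the dependence on $\epsilon$ match the multi-qubit extension stated in Ref.~\cite{GJD}. The power of $d$ in our length bound is larger than the one stated there. The dilation, which is used once, is the only map here with $|\det T|>1$.

\section*{B. Comparison with the original elementary maps}

In this section, equation labels beginning with A refer to Ref.~\cite{GJD}. The fourteen maps in its Eqs.~(A2)--(A7) are not all channels. The map $\EE_{13}$, which is our $S_3$, has $T=\diag(1,1,1-\delta)$. Following it by a rotation through $\pi$ about the third axis gives $1+\Tr T=-\delta$, contrary to Eq.~\eqref{eq:trace}. The map $\EE_8$ has $T=(1-\delta)I$ and $t=(\delta,\delta,\delta)$, and it sends the unit vector $(1,1,1)/\sqrt3$ outside the Bloch ball. The three reflections in Eq.~(A13), which are our $F_i$, have determinant $-1$ and are not unitary gates. That construction thus works with seventeen nonunitary maps, each satisfying $\|T\|\le1$.

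Three of our maps, the shears $A_{12}$, $A_{13}$, and $A_{23}$, have $\|T\|$ slightly above one. They can be avoided if one wants to keep the condition $\|T\|\le1$ as well. Replace the QR decomposition by a signed singular value decomposition $T=Q_1DQ_2$, with $Q_1,Q_2\in SO(3)$ and $D$ diagonal. Then $\EE=\UU_1\circ\GG\circ\UU_2$, where the channel $\GG$ has linear part $D$. Round $\GG$ as in the main text, keeping zero entries zero, so that no shear occurs. Then round the three Euler angles of $Q_2$ to multiples of $\delta$. This adds at most $3\delta$ to the error and $6\pi/\delta$ to the length. With $\delta=\epsilon/21$, part (2) of Theorem 1 therefore holds with eleven maps that all satisfy $\|T\|\le1$: the nine maps $S_i$, $F_i$, $A_{i4}$, and the rotations by $\delta$ about two coordinate axes.

\end{document}
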